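# A Short Proof of the Loss Bound for Iterative Parameter Mixture Based on Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loss bound of iterative parameter mixture (IPM), in which workers train linear classifiers on separate shards and a master repeatedly averages them. Komiyama, Oiwa and Nakagawa (2014) bounded the weighted squared loss of IPM with the Passive Aggressive (PA) algorithm on arbitrary, possibly non-separable data. We give a short geometric proof of their theorem. If the loss is recorded in an extra coordinate, a PA update becomes a mirror reflection toward a fixed target. Neither reflecting nor averaging increases the distance to this target, and the bound follows from the triangle inequality. The same argument gives the other three mistake and loss bounds stated in their paper, with unchanged constants.

## 1 Introduction

IPM [5,6] is a simple way to train a linear classifier on distributed data. Each worker makes one pass over its shard with an online algorithm, and the next pass starts from a weighted mean of the results. When some shards are mislabeled, one would like to know how much they can harm the training.

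Komiyama, Oiwa and Nakagawa [4] answered this question for PA. Their main loss bound [4, Theorem 4] holds for inputs of unit norm and can be written as

$$\|\mathbf l\|_\alpha\le\|\mathbf u\|+2\|\mathbf l^*\|_\alpha. \tag{1}$$

Here $\mathbf l$ lists the hinge losses of the workers, $\mathbf l^*$ lists those of an arbitrary classifier $\mathbf u$, and $\|\cdot\|_\alpha$ is the Euclidean norm weighted by the mixing weights. A contaminated shard thus enters the bound only through its weighted loss, which motivates their Beta-IPM weighting scheme.

We prove (1) by following a single distance. The workers' vectors, together with the losses suffered so far, form a point that starts at the origin and never moves away from the target $(\mathbf u,\mathbf l^*)$. The whole run therefore stays in one ball, and (1) is read off from its center and radius. The proof uses only the convexity of the squared norm, the triangle inequality, and the fact that a perpendicular bisector separates the points nearer to one end of a segment from those nearer to the other.

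## 2 Related Work

### 2.1 Mistake and Loss Bounds

Crammer et al. [1] introduced PA and proved (1) for a single machine. McDonald et al. [6] extended the separable perceptron bound to IPM, and Jain et al. [3] recently treated stale updates and noisy communication in the separable setting. The closest work to ours is the proof in [4], which combines the argument of [1] with convexity. It is the only earlier proof of the distributed bound (1) that we know of. Section 5.3 compares the two.

### 2.2 Extra Coordinates and Reflections

Our tools have several precedents. Freund and Schapire [2] analyzed the non-separable perceptron by giving each example a private coordinate in which the competitor stores its loss. We use the same device. In the enlarged space, *projection* onto the margin constraint gives the damped algorithm PA-II of [1]. Our proof rests on the observation that *reflection* gives the original PA.

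Reflections and monotone distances were used for consistent linear inequalities by Motzkin and Schoenberg [7]. Viewing parallel iterates as one point of a weighted product space goes back to Pierra [8]. In adaptive filtering, the energy conservation relation of Sayed and coauthors [9,10] is a regression analogue of our one-step inequality, and it is likewise combined with the triangle inequality to bound errors.

## 3 Problem Setup

There are $M$ shards, each a finite list of examples $(\mathbf x,y)\in\mathbb R^d\times\{-1,1\}$. Worker $i$ holds shard $i$ and a vector $\mathbf w_i$, initially $\mathbf 0$. Each epoch $n=1,\dots,N$ has two stages.

1. Every worker visits each example in its shard once, updating its own vector.
2. The master replaces every worker's vector by $\sum_i\alpha_{i,n}\mathbf w_i$.

The weights satisfy $\alpha_{i,n}\ge0$ and $\sum_i\alpha_{i,n}=1$. (Non-negativity is implicit in [4], where inequality (22) uses it.) We analyze a completed run, so the weights may depend on the data and on the workers' results in any way. In particular, KL-IPM and Beta-IPM are covered.

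We index all visits of the run by $j$, so each example has $N$ indices. If worker $i$ makes visit $j$ in epoch $n$, we put $\alpha_j=\alpha_{i,n}$. For an array $\mathbf s=(s_j)$, let

$$\|\mathbf s\|_\alpha=\Big(\sum_j\alpha_js_j^2\Big)^{1/2}.$$

This is the Euclidean length of $(\sqrt{\alpha_j}\,s_j)_j$, so it obeys the triangle inequality even if some weights vanish.

### 3.1 The Online Algorithms

Suppose a worker holding $\mathbf w$ visits $(\mathbf x,y)$, and write $\mathbf w'$ for its vector afterwards.

**IPM-perceptron:** On a mistake, $\mathbf w'=\mathbf w+y\mathbf x$. Otherwise $\mathbf w'=\mathbf w$. However ties are broken, a mistake implies $y\,\mathbf w\cdot\mathbf x\le0$.

**IPM-PA:** Inputs are non-zero. The worker suffers the hinge loss $l=\max\{0,1-y\,\mathbf w\cdot\mathbf x\}$ and sets $\mathbf w'=\mathbf w+l\,y\mathbf x/\|\mathbf x\|^2$. A competitor $\mathbf u$ suffers $l^*=\max\{0,1-y\,\mathbf u\cdot\mathbf x\}$.

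## 4 Distance Monotonicity Principle

Section 4.1 describes the geometric idea, and Section 4.2 illustrates it.

### 4.1 Recording the Loss as a Coordinate

Of two mirror images, the one on the same side of the mirror as a target $\mathbf q$ is at least as close to $\mathbf q$. Explicitly, if $\mathbf p'=\mathbf p+\tau\mathbf a$ with $\tau\ge0$, then

$$\mathbf a\cdot\mathbf q\ge\mathbf a\cdot\frac{\mathbf p+\mathbf p'}2\quad\Longrightarrow\quad\|\mathbf p'-\mathbf q\|\le\|\mathbf p-\mathbf q\|, \tag{2}$$

because $\|\mathbf p-\mathbf q\|^2-\|\mathbf p'-\mathbf q\|^2=\tau\,\mathbf a\cdot(2\mathbf q-\mathbf p-\mathbf p')$.

Now regard a PA update with $\|\mathbf x\|=1$ and $l>0$ as the move from $(\mathbf w,0)$ to $(\mathbf w',l)$ in $\mathbb R^{d+1}$. The move is parallel to $\mathbf a=(y\mathbf x,1)$, and it takes the inner product with $\mathbf a$ from $1-l$ to $1+l$. It is therefore the reflection in the hyperplane where this inner product is $1$. By the definition of the hinge loss, $\mathbf a\cdot(\mathbf u,l^*)\ge1$. So the update never moves away from $(\mathbf u,l^*)$, whether or not $\mathbf u$ classifies the example correctly.

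### 4.2 Example

Take one worker, one epoch, $d=1$, and $T$ examples with $x=1$ and labels $+1,-1,+1,\dots$. Let $u=0$. Then $\mathbf l=(1,2,\dots,2)$ and $\mathbf l^*=(1,\dots,1)$. For $T=2$, the parameter and its two loss coordinates move as

$$(0,0,0)\to(1,1,0)\to(-1,1,2).$$

The parameter itself moves away from $u$, but all three points are at distance $\sqrt2$ from the target $(0,1,1)$. For general $T$ we have $\|\mathbf l\|^2=4T-3$ and $\|\mathbf l^*\|^2=T$, so the factor $2$ in (1) cannot be lowered.

## 5 Mistake and Loss Bounds in IPM

We number the theorems as in [4]. Theorem 4 is the main one.

### 5.1 Mistake Bounds of IPM-perceptron

Let $k_{i,n}$ count the mistakes of worker $i$ in epoch $n$. Assume that every input has norm at most $R$, and let $\gamma>0$.

**Theorem 1.** (Separable case [6]) *If some unit vector $\mathbf u$ satisfies $y\,\mathbf u\cdot\mathbf x\ge\gamma$ on all examples, then*

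$$\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}k_{i,n}\le\frac{R^2}{\gamma^2}.$$

**Theorem 2.** (Non-separable case [4]) *For any unit vector $\mathbf u$, let $\Xi_i$ be the sum of $\xi=\max\{0,\gamma-y\,\mathbf u\cdot\mathbf x\}$ over shard $i$. Then*

$$\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}k_{i,n}\le\frac{R^2}{\gamma^2}+\frac2\gamma\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}\Xi_i.$$

Appendix A.2 proves both statements.

### 5.2 Loss Bounds of IPM-PA

Let $L_{i,n}$ be the sum of the squared losses of worker $i$ in epoch $n$. Let $L_i^*$ be the sum of the squared losses of $\mathbf u$ on shard $i$.

**Theorem 3.** (Separable case [4]) *If every input has norm at most $R$ and $\mathbf u$ has zero loss on all examples, then*

$$\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}L_{i,n}\le\|\mathbf u\|^2R^2.$$

**Theorem 4.** (Non-separable case [4]) *If every input has norm $1$, then every $\mathbf u\in\mathbb R^d$ satisfies*

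$$\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}L_{i,n}\le\left(\|\mathbf u\|+2\sqrt{\sum_{n=1}^N\sum_{i=1}^M\alpha_{i,n}L_i^*}\right)^2.$$

The two double sums are $\|\mathbf l\|_\alpha^2$ and $\|\mathbf l^*\|_\alpha^2$, so Theorem 4 is exactly (1). Appendix A.1 proves both statements.

### 5.3 Comparison with the Earlier Proof

The proof of Theorem 4 in [4] has two stages. The first, in their displays (18)–(23), computes a lower bound of indefinite sign for the progress of each update. It then carries this quantity through sums over examples, workers and epochs. The second, in their displays (26)–(28), separates the workers' losses from the competitor's. It applies the Cauchy–Schwarz inequality, solves a quadratic inequality, estimates the root, and enlarges a sum over updates to a sum over all examples.

Our proof needs no estimate of how much progress an update makes. It checks only which side of a mirror the target is on. There are then no progress terms to sum, no products of the two losses to separate, and no quadratic to solve. The perceptron needs only a different mirror, so we also obtain Theorem 2, whose proof [4] defers to a full version.

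The two arguments are related. Multiplying out our reflection inequality gives the one-step estimate of [1], convexity handles the master's step in both, and the intermediate bound in (5) below also occurs in [4] for unit inputs. Our contribution is the choice of a monotone distance from which the theorem can be read directly.

## 6 Conclusion

Once its losses are recorded as coordinates, IPM-PA consists of reflections and averages, and its run stays in a fixed ball. This gives a short proof of the loss bound of Komiyama, Oiwa and Nakagawa for arbitrary adaptive mixing weights. It also explains the factor $2$ as the ratio of the diameter of a ball to its radius.

## A Appendix

### A.1 Proof of Theorems 3 and 4

If no single visit moves away from the target, then neither does the whole run.

**Lemma 5.** *Fix a vector $\mathbf v$ and arrays $\mathbf b,\mathbf c$. Suppose that at every visit $j$, which takes a worker from $\mathbf w$ to $\mathbf w'$, the point $\mathbf p'=(\mathbf w',c_j)$ is at least as close to $\mathbf q=(\mathbf v,b_j)$ as $\mathbf p=(\mathbf w,0)$ is. Then*

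$$\|\mathbf c-\mathbf b\|_\alpha^2\le\|\mathbf v\|^2+\|\mathbf b\|_\alpha^2. \tag{3}$$

*Proof (Lemma 5).* Replay the run one visit at a time. Keep a record $\mathbf s$, initially zero, in which visit $j$ sets $s_j=c_j$. During epoch $n$, consider

$$D=\sum_i\alpha_{i,n}\|\mathbf w_i-\mathbf v\|^2+\|\mathbf s-\mathbf b\|_\alpha^2. \tag{4}$$

Visit $j$ by worker $i$ affects only the part $\alpha_j\|(\mathbf w_i,s_j)-(\mathbf v,b_j)\|^2$ of $D$, which by assumption does not increase. Averaging does not increase $D$, by convexity of the squared norm. After averaging all the $\mathbf w_i$ agree, so passing to the next epoch's weights leaves $D$ unchanged. Finally, $D$ starts at the right side of (3) and ends no lower than the left side. □

*Proof (Theorems 3 and 4).* Take $\mathbf v=\mathbf u$, $c_j=l_j/\|\mathbf x_j\|$ and $b_j=l_j^*/\|\mathbf x_j\|$. At a visit with $l=0$ we have $\mathbf p'=\mathbf p$. At any other visit, $\mathbf p'=\mathbf p+(l/\|\mathbf x\|^2)\,\mathbf a$ with $\mathbf a=(y\mathbf x,\|\mathbf x\|)$, and

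$$\mathbf a\cdot\mathbf p=1-l,\qquad\mathbf a\cdot\mathbf p'=1+l,\qquad\mathbf a\cdot\mathbf q=y\,\mathbf u\cdot\mathbf x+l^*\ge1.$$

So $\mathbf p'$ is the mirror image of $\mathbf p$ on the side of $\mathbf q$, and Lemma 5 applies by (2). The triangle inequality gives

$$\|\mathbf c\|_\alpha\le\|\mathbf b\|_\alpha+\sqrt{\|\mathbf u\|^2+\|\mathbf b\|_\alpha^2}\le\|\mathbf u\|+2\|\mathbf b\|_\alpha. \tag{5}$$

For unit inputs, $\mathbf c=\mathbf l$ and $\mathbf b=\mathbf l^*$, and this is Theorem 4. Under the assumptions of Theorem 3, $\mathbf b=\mathbf 0$, so $\|\mathbf l\|_\alpha\le R\|\mathbf c\|_\alpha\le R\|\mathbf u\|$. □

### A.2 Proof of Theorems 1 and 2

*Proof.* We may assume $R>0$, since the case $R=0$ follows by a limit. Take $\mathbf v=(R^2/\gamma)\mathbf u$ and $b_j=R\xi_j/\gamma$. Let $c_j=R$ if visit $j$ is a mistake, and $c_j=0$ otherwise. Without a mistake, $\mathbf p'=\mathbf p$. On a mistake, $\mathbf p'=\mathbf p+\mathbf a$ with $\mathbf a=(y\mathbf x,R)$, and

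$$\mathbf a\cdot\frac{\mathbf p+\mathbf p'}2=y\,\mathbf w\cdot\mathbf x+\frac{\|\mathbf x\|^2+R^2}2\le R^2\le\frac{R^2}\gamma(y\,\mathbf u\cdot\mathbf x+\xi)=\mathbf a\cdot\mathbf q.$$

By (2), Lemma 5 applies. Expanding (3) and using $c_j\le R$, we get

$$R^2\sum_{n,i}\alpha_{i,n}k_{i,n}=\|\mathbf c\|_\alpha^2\le\|\mathbf v\|^2+2\sum_j\alpha_jc_jb_j\le\frac{R^4}{\gamma^2}+\frac{2R^2}\gamma\sum_{n,i}\alpha_{i,n}\Xi_i.$$

Dividing by $R^2$ proves Theorem 2. Theorem 1 is the case in which every $\Xi_i$ is zero. □
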